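# Bulk-Robust shortest paths in directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Bulk-Robust Shortest Path problem one is given a graph with nonnegative costs, two terminals, and an explicit list of interdiction sets, each of size at most $k$. The task is to find a cheapest subgraph in which the terminals stay connected when any one of these sets fails. Adjiashvili, Stiller and Zenklusen gave a 13-approximation for $k=2$ and a logarithmic approximation for fixed $k$, and asked whether a constant factor is possible for every fixed $k$. We show that it is, even in directed graphs. Our algorithm is deterministic, runs in polynomial time for all $k$, and has ratio $(k+1)^{O(k)}$ with respect to the natural linear programming relaxation. We also prove that, for every sufficiently large fixed $k$, the directed problem is NP-hard to approximate within $2^{ck}$, where $c>0$ is an absolute constant. For directed graphs, the exponent of our ratio is therefore optimal up to a factor $O(\log k)$, unless P = NP.

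## 1 Introduction

This paper concerns the shortest path problem in the Bulk-Robust model of Adjiashvili, Stiller and Zenklusen [4]. In this model the sets of resources that may fail together are listed in the input, and no structure is imposed on the list.

Formally, an instance of *directed Bulk-Robust Shortest Path* consists of a digraph $G=(V,E)$, distinct terminals $s,t\in V$, costs $w:E\to\mathbb Z_{\ge 0}$, and a nonempty collection $\Omega=\{F_1,\dots,F_m\}$ of *interdiction sets* $F_i\subseteq E$. One has to solve

$$\mathrm{OPT}=\min_{S\subseteq E}\{w(S): S\setminus F \text{ contains a directed } s\text{–}t \text{ path for all } F\in\Omega\}.$$

The *width* of the instance is $k=\max_{F\in\Omega}|F|$.

The algorithmic results of [4] on Bulk-Robust Shortest Path are an $O(\log m)$-approximation for fixed width [4, Theorem 14] and a 13-approximation for width two [4, Theorem 18]. That paper asks whether a constant factor can be achieved for every fixed $k\ge3$. We answer this question for directed graphs.

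### 1.1 Motivation

Directed instances are the most general ones. Undirected edges, failing vertices and vertex costs can all be simulated by arcs, with one failing arc for each failing element.

The algorithms of [4] are analysed for undirected graphs, with a remark that they adapt to directed graphs. They build a solution in rounds, and each round repairs the failures that disconnect the current solution. Two steps of the analysis depend on the absence of directions.

- **Sharing.** In an undirected graph an optimal repair is a forest, and Euler tours cut it into paths at a loss of a factor of two. In a digraph the repair paths can overlap as they do in Directed Steiner Forest.
- **Vertices on neither shore.** In an undirected graph a minimal failure splits a connected solution into exactly two parts. In a digraph there can be a third part, whose vertices are not reachable from $s$ and cannot reach $t$. A repair path may run through arcs of this part, and these arcs may fail in other scenarios.

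These obstacles affect the achievable ratio. The undirected analysis yields $O(k(k+\log m))$. By contrast, the reduction in [4, Proposition 4] excludes polylogarithmic ratios for $n$-vertex digraphs with $k,\log m=O(\log n)$, unless NP has quasi-polynomial time algorithms.

### 1.2 Contribution

**Complexity result.** There is a constant $c>0$ such that, for every sufficiently large fixed $k$, directed instances of width at most $k$ are NP-hard to approximate within $2^{ck}$, even if the digraph is acyclic (Theorem 3). The earlier bound $2^{k^{1-\epsilon}/4}$ of [4, Proposition 4] needs a stronger complexity assumption, and its instances have a width that grows with their size.

**Approximation algorithm.** Our main result is a deterministic polynomial-time $(k+1)^{O(k)}$-approximation algorithm for directed Bulk-Robust Shortest Path (Theorem 10). The guarantee holds with respect to the natural LP relaxation, and the exponent of the running time does not depend on $k$. For every fixed width, this replaces the factor $O(\log m)$ by a constant. To our knowledge, no ratio depending only on $k$ was known for digraphs when $k\ge 3$. We do not optimize constants, and we claim no improvement on the value 13 for $k=2$.

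We keep the rounds of [4]. The failures to be repaired in round $j$ are minimal $s$–$t$ cuts of size $j$ in the current solution. We partition them into $(j+1)^{O(j)}$ classes, so that the cuts of each class become *minimum* cuts after suitable auxiliary arcs are added. Both obstacles disappear for minimum cuts, and a class can then be repaired by $j^2$ shortest path computations.

### 1.3 Related work

Instances of width one can be solved exactly [1]. For undirected planar graphs, Adjiashvili [2] gave an $O(k^2)$-approximation and proved $\Omega(k)$ hardness. Chekuri and Jain [6] obtained an $\tilde O(k^2\log^2 n)$-approximation in time $n^{O(k)}$ for undirected graphs with many terminal pairs.

Ratios independent of the size of the graph are also known for special scenario sets. Adjiashvili, Hommelsheim, Mühlenthaler and Schaudt [3] gave a $k$-approximation in digraphs when any $k$ arcs of a given vulnerable set may fail. Dinitz, Koranteng, Kortsarz and Nutov [7] gave a $2^{O(k^2)}$-approximation in undirected graphs when the scenarios are all sets of fewer than $k$ edges that do not separate $s$ from $t$.

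Turning minimal cuts into minimum cuts by adding arcs is the *flow-augmentation* technique of Kim, Kratsch, Pilipczuk and Wahlström [10]. Their deterministic version produces $2^{O(k^4\log k)}(\log n)^{O(k^3)}$ augmented digraphs. We need a number that does not depend on $n$, and we need both shores of every cut to be preserved, so we prove a suitable variant from scratch. Like [10], we work with the last vertex of a flow path that is reachable in the residual digraph.

We use three further known ideas. Lemma 6 is a weak form of the anti-isolation lemma, which appears in Pilipczuk and Wahlström [15] and rests on Marx's important separators [14]. The last step of Lemma 7 is a colour reduction in the style of Linial [13]. The division of a fractional solution into modes in Lemma 9 extends the four modes used in [4] for width two.

Our reduction combines the Label Cover gadget of Dodis and Khanna [8] with the binary trees of [4, Proposition 4]. It also partitions the constraint graph into induced matchings, as Laekhanukit [11] did. Liao, Chen, Laekhanukit and Zhang [12] combined such a partition with trees to prove exponential hardness for $k$-connected Directed Steiner Tree.

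### 1.4 Preliminaries and notation

We write $[b]=\{1,\dots,b\}$ and take logarithms in base 2. Digraphs may have parallel arcs. Paths are directed and do not repeat vertices, and $P[u,v]$ is the subpath of $P$ from $u$ to $v$. All instances are assumed to be feasible.

Let $D$ be a digraph on $V$. An *$s$–$t$ set* is a set $Y\subseteq V$ with $s\in Y$ and $t\notin Y$. We denote the set of arcs leaving $Y$ by $\delta_D^+(Y)$, and the maximum number of arc-disjoint $s$–$t$ paths by $\lambda(D)$.

For an arc set $Z$, let $R(Z)$ be the set of vertices reachable from $s$ in $D-Z$. Let $T(Z)$ be the set of vertices from which $t$ is reachable in $D-Z$. These are the *shores* of $Z$. We call $Z$ a *cut* if $t\notin R(Z)$, and a *minimal cut* if in addition no proper subset is a cut. Each arc of a minimal cut $Z$ lies on an $s$–$t$ path that uses no other arc of $Z$. Hence

$$R(Z)\cap T(Z)=\emptyset,\qquad Z=\delta_D^+(R(Z)),\qquad \text{all arcs of } Z \text{ have their head in } T(Z). \tag{1}$$

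The natural relaxation of our problem is

$$\min\Big\{w(x)=\sum_{e\in E}w(e)x_e \;:\; x\ge0,\ \ x(\delta_G^+(Y)\setminus F)\ge1 \ \text{ for all } F\in\Omega \text{ and all } s\text{–}t \text{ sets } Y\Big\}. \tag{LP}$$

Its value is at most OPT. By the max-flow min-cut theorem, $x$ is feasible if and only if, for every $F\in\Omega$, there is a unit $s$–$t$ flow in $G-F$ that respects the capacities $x$. Thus (LP) can be solved in polynomial time. Decomposing such a flow into paths also shows that a shortest $s$–$t$ path in $G-F$ costs at most $w(x)$.

Section 2 contains the hardness result. Section 3 constructs the partition of minimal cuts, and Sect. 4 derives the approximation algorithm from it. Section 5 lists open problems.

## 2 Complexity for fixed width

A *Label Cover* instance consists of a simple bipartite graph $H=(U\cup W,K)$, a label set $\Sigma$, and a relation $\pi_{uv}\subseteq\Sigma\times\Sigma$ for each edge $uv\in K$ with $u\in U$ and $v\in W$. A labelling of the vertices *satisfies* $uv$ if the labels of $u$ and $v$ form a pair in $\pi_{uv}$. We may assume that no vertex is isolated and no relation is empty.

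We use the following standard consequence of the PCP theorem [5], the hardness of 3SAT-5 [9] and parallel repetition [16].

**Proposition 1** ([5, 9, 16]) *There is a constant $\gamma>0$ such that the following is NP-hard for every fixed integer $\ell\ge1$. Given a Label Cover instance of maximum degree at most $5^\ell$, distinguish the case that some labelling satisfies all edges from the case that every labelling satisfies at most $2^{-\gamma\ell}|K|$ edges.*

Call a family of label sets $L(z)\subseteq\Sigma$, $z\in U\cup W$, a *cover* if $(L(u)\times L(v))\cap\pi_{uv}\neq\emptyset$ for all $uv\in K$. Its *cost* is

$$\sum_{z\in U\cup W}\deg(z)\,|L(z)|=\sum_{uv\in K}\big(|L(u)|+|L(v)|\big).$$

Each interdiction set in the reduction has to single out one edge of $H$. Two binary trees select an induced matching, and two further arcs select an edge of that matching.

**Lemma 2** *For fixed $\ell$, a Label Cover instance of maximum degree at most $5^\ell$ can be transformed in polynomial time into an acyclic instance of directed Bulk-Robust Shortest Path of width $10\ell+4$, whose optimal value is the minimum cost of a cover.*

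*Proof* Let $\Delta=5^\ell$ and $d=5\ell+1$. Each edge of $H$ shares an endpoint with, or is joined by an edge to, fewer than $2\Delta^2\le2^d$ other edges. Greedy colouring therefore partitions $K$ into induced matchings $M_1,\dots,M_{2^d}$, some of which may be empty.

The digraph $G$ contains the vertices of $H$ and the following three parts. Arcs have cost zero unless stated otherwise.

1. For $u\in U$ and $a\in\Sigma$, there is a vertex $u_a$ and an arc $(u,u_a)$ of cost $\deg(u)$. For $v\in W$ and $b\in\Sigma$, there is a vertex $v_b$ and an arc $(v_b,v)$ of cost $\deg(v)$. For $uv\in K$ and $(a,b)\in\pi_{uv}$, there is an arc $(u_a,v_b)$.
2. There is a complete binary tree of depth $d$, directed away from its root $s$, with leaves $s_h$ for $h\in[2^d]$. A second such tree is directed towards its root $t$ and has leaves $t_h$.
3. For each nonempty matching $M_h=\{u^1v^1,\dots,u^rv^r\}$, there are two paths $s_h,\alpha_1,\dots,\alpha_{r+1}$ and $\beta_0,\dots,\beta_r,t_h$, where the $\alpha_i$ and $\beta_i$ are new vertices. There are also arcs $(\alpha_i,u^i)$ and $(v^i,\beta_i)$ for $i\in[r]$.

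This digraph is acyclic. The edge $u^iv^i\in M_h$ gets an interdiction set $F$ consisting of

- the $d$ tree arcs that branch off the path from $s$ to $s_h$,
- the $d$ tree arcs that join the path from $t_h$ to $t$, and
- the arcs $(\alpha_i,\alpha_{i+1})$ and $(\beta_{i-1},\beta_i)$ of the two paths of $M_h$.

Thus $|F|=2d+2=10\ell+4$.

In $G-F$, the vertices of $U$ reachable from $s$ are exactly $u^1,\dots,u^i$. The vertices of $W$ that reach $t$ are exactly $v^i,\dots,v^r$. These connections use only zero-cost arcs. Since $M_h$ is induced, $u^iv^i$ is the only edge of $H$ between the two sets.

Consequently, a set $S$ containing all zero-cost arcs has an $s$–$t$ path avoiding $F$ if and only if it contains both $(u^i,u^i_a)$ and $(v^i_b,v^i)$ for some $(a,b)\in\pi_{u^iv^i}$. Feasible sets of this form thus correspond to covers of the same cost. □

**Theorem 3** *There are constants $c>0$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate directed Bulk-Robust Shortest Path within $2^{ck}$ on acyclic instances of width at most $k$.*

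*Proof* Apply Lemma 2 to the instances of Proposition 1 with $\ell=\lfloor (k-4)/10\rfloor$. A labelling that satisfies all edges gives a cover of cost $2|K|$.

Conversely, consider a cover of cost $2\rho|K|$. At least half of the edges $uv$ have $|L(u)|+|L(v)|\le4\rho$, and hence $|L(u)|\,|L(v)|\le4\rho^2$. Give each vertex $z$ an independent uniform label from $L(z)$. This satisfies at least $|K|/(8\rho^2)$ edges in expectation.

In the second case of Proposition 1, every cover therefore has $\rho\ge2^{(\gamma\ell-3)/2}$. This exceeds $2^{\gamma k/40}$ for all sufficiently large $k$. □

## 3 From minimal cuts to minimum cuts

In this section $D$ is a digraph on $V$, and all cuts under consideration are minimal cuts of the same size $k\ge1$.

A new arc $(u,v)$ is *safe* for a minimal cut $Z$ if $v\in R(Z)$ or $u\in T(Z)$. Since the shores are disjoint, a safe arc neither leaves $R(Z)$ nor enters $T(Z)$. After adding safe arcs, $Z$ is therefore still a minimal cut, and it has the same shores.

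Our aim is to partition a given family of cuts into few classes, so that within each class safe arcs can raise the connectivity to $k$. We find these arcs with the help of nested subsets of the shores.

**Definition 4** Let $\mathcal C$ be a nonempty family of minimal cuts. A *source chain* on $\mathcal C$ assigns to each $Z\in\mathcal C$ a set $A(Z)\subseteq R(Z)$, such that any two of these sets are comparable under inclusion. A *sink chain* assigns pairwise comparable sets $B(Z)\subseteq T(Z)$. An ordered pair $(u,v)$ of distinct vertices is a *shortcut* for $(\mathcal C,A,B)$ if every $Z\in\mathcal C$ satisfies $v\in A(Z)$ or $u\in B(Z)$.

A shortcut is safe for all cuts in $\mathcal C$. The restriction of a chain to a subfamily is again a chain.

**Lemma 5** *If no shortcut for $(\mathcal C,A,B)$ leaves the $s$–$t$ set $Y$, then some $Z\in\mathcal C$ satisfies $A(Z)\subseteq Y$ and $B(Z)\cap Y=\emptyset$.*

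*Proof* The sets $A(Z)\setminus Y$ are nested, so some vertex $v\notin Y$ lies in all those that are nonempty. (If all are empty, take $v=t$.) In the same way, some $u\in Y$ lies in all nonempty sets $B(Z)\cap Y$.

The pair $(u,v)$ leaves $Y$, so it is not a shortcut. Hence some $Z\in\mathcal C$ has $v\notin A(Z)$ and $u\notin B(Z)$. For this $Z$, both $A(Z)\setminus Y$ and $B(Z)\cap Y$ are empty. □

We also need an anti-isolation bound (cf. [15]). A weak bound suffices, and we include its short proof.

**Lemma 6** *Let $Z_1,\dots,Z_r$ be arc sets of size at most $k$. Let $v_1,\dots,v_r$ be vertices such that $v_l\in T(Z_{l'})$ if and only if $l=l'$. Then $r\le(k+1)^{k+1}$.*

*Proof* After reversing all arcs and exchanging $s$ and $t$, we may assume that the hypothesis holds with $R$ in place of $T$. Write $R_l=R(Z_l)\subseteq V$. Add a vertex $v^*$ and the arcs $(v_l,v^*)$ for $l\in[r]$.

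For $U\subseteq V$ with $s\in U$, let $\mu(U)$ be the minimum number of arcs of the extended digraph that leave a set $Y$ with $U\subseteq Y\subseteq V$. Let $\Gamma(U)=\{l:U\subseteq R_l\}$. Only $(v_l,v^*)$ and arcs of $Z_l$ leave $R_l$, so $\Gamma(U)$ is empty if $\mu(U)>k+1$. For $\mu(U)\le k+1$ we show, by downward induction on $\mu(U)$, that

$$|\Gamma(U)|\le(k+1)^{k+2-\mu(U)}.$$

Let $Y$ be the union of all sets attaining $\mu(U)$. By submodularity, $Y$ attains it too. Moreover, $\mu(U\cup\{u\})>\mu(U)$ for every $u\in V\setminus Y$.

For $l\in\Gamma(U)$, take an $s$–$v_l$ path inside $R_l$, extend it by $(v_l,v^*)$, and charge $l$ to an arc of this path that leaves $Y$. An arc with head $v^*$ is charged at most once. An arc with head $u\in V$ is charged only by indices in $\Gamma(U\cup\{u\})$. Thus each of the at most $k+1$ arcs leaving $Y$ is charged at most $(k+1)^{k+1-\mu(U)}$ times, which completes the induction.

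If $r\ge1$, then $\Gamma(\{s\})=[r]$ and $\mu(\{s\})\ge1$. The lemma follows. □

### 3.1 Constructing a new chain

Let $\lambda=\lambda(D)$, and fix arc-disjoint $s$–$t$ paths $P_1,\dots,P_\lambda$. The *residual digraph* $D^*$ arises from $D$ by reversing the arcs of these paths. Each path leaves an $s$–$t$ set $Y$ once more than it enters it, so

$$|\delta^+_{D^*}(Y)|=|\delta^+_D(Y)|-\lambda. \tag{2}$$

Let $\mathrm{cl}(U)$ be the set of vertices reachable from $U$ in $D^*$. The vertices of $P_h$ that lie in $\mathrm{cl}(U)$ form an initial segment of $P_h$.

The next lemma is the central step. It uses one source chain to construct another, and it splits the family into a number of classes that is only polynomial in $k$.

**Lemma 7** *Let $A$ be a source chain on a family $\mathcal C$ of minimal cuts of size $k$, and let $P\in\{P_1,\dots,P_\lambda\}$. Suppose that for every $Z\in\mathcal C$ the set $\mathrm{cl}(A(Z))$ meets $P$, and that its last vertex $y(Z)$ on $P$ lies in $R(Z)$. Let $u(Z)$ be the tail of the first arc of $Z$ on $P[y(Z),t]$.*

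*Then one can, in polynomial time, partition $\mathcal C$ into $(k+1)^{O(1)}$ classes and find on each class a source chain $A'$ with $u(Z)\in A'(Z)$ for all $Z$ in that class.*

*Proof* The vertex $u(Z)$ exists because $y(Z)\in R(Z)$ and $t\notin R(Z)$. By its choice,

$$\text{all vertices of } P[y(Z),u(Z)] \text{ lie in } R(Z). \tag{3}$$

Let $y_1,\dots,y_r$ be the distinct vertices of the form $y(Z)$, in their order on $P$. Cut $P$ immediately before each of them. This partitions its vertices into blocks $I_0,I_1,\dots,I_r$, where $I_l$ starts with $y_l$ for $l\ge1$ and $I_0$ may be empty.

Let $b(Z)\ge1$ be the index of the block containing $u(Z)$. Call an index $l$ *bad for $Z$* if $1\le l<b(Z)$ and $I_l\not\subseteq R(Z)$. The new chain will use a selection of blocks that includes $I_{b(Z)}$ and omits those that are bad for $Z$.

*Step 1: at most $k$ indices $1\le l<b(Z)$ have $y_l\notin R(Z)$, and at most $2k$ indices are bad for $Z$.*

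If $y(Z')$ strictly precedes $y(Z'')$, then $A(Z')\subseteq A(Z'')$. Indeed, the two sets are comparable, and the opposite inclusion would give $y(Z'')\in\mathrm{cl}(A(Z'))$.

For each $l\in[r]$ choose $Z_l\in\mathcal C$ with $y(Z_l)=y_l$. Put $X_l=\mathrm{cl}(A(Z_l))$ and $X_0=\emptyset$, so that $X_0\subseteq X_1\subseteq\dots\subseteq X_r$. Let $Q_l$ be a path in $D^*$ from $A(Z_l)$ to $y_l$. It lies in $X_l$. It avoids $X_{l-1}$, because no arc of $D^*$ leaves $X_{l-1}$ and $y_l\notin X_{l-1}$. Hence $Q_1,\dots,Q_r$ are vertex-disjoint.

Suppose that $1\le l<b(Z)$ and $y_l\notin R(Z)$. By (3), $y_l$ strictly precedes $y(Z)$. Therefore $Q_l$ starts in $A(Z_l)\subseteq A(Z)\subseteq R(Z)$ and ends outside $R(Z)$. By (1) and (2), only $k-\lambda$ arcs of $D^*$ leave $R(Z)$. So there are at most $k$ such indices.

For any other bad index $l$, the block $I_l$ starts in $R(Z)$ but is not contained in it. It thus contains both ends of an arc of $Z$. This accounts for at most $k$ further indices.

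*Step 2: for each $b\in[r]$, the set $\mathrm{Bad}_b$ of indices that are bad for some $Z$ with $b(Z)=b$ has fewer than*

$$N=(k+1)\big(2k(k+1)^{k+1}+1\big)+1$$

*elements.*

In this step we consider only cuts with $b(Z)=b$. Let

$$M(Z)=\{l:1\le l<b,\ I_l\cap T(Z)\ne\emptyset\},$$

and let $M$ be the union of these sets. All indices in $M(Z)$ are bad for $Z$, so $|M(Z)|\le2k$.

Take an inclusion-wise minimal subfamily of cuts whose sets $M(Z)$ cover $M$. Each member $Z$ has an index $l\in M(Z)$ that no other member covers. A vertex of $I_l\cap T(Z)$ then lies in $T(Z')$ for no other member $Z'$. By Lemma 6, the subfamily has at most $(k+1)^{k+1}$ members. Hence $|M|\le2k(k+1)^{k+1}$.

Now let $l$ be bad for $Z$, and pick $v\in I_l\setminus R(Z)$. Let $v'$ be the successor on $P$ of the last vertex of $P[s,v]$ that lies in $R(Z)$. By (1), $v'\in T(Z)$. So $v'\in I_{l'}$ for some $l'\in M\cup\{0\}$ with $l'\le l$.

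The vertices $y_{l'+1},\dots,y_l$ lie on $P[v',v]$, which avoids $R(Z)$. Step 1 gives $l-l'\le k$. It follows that $|\mathrm{Bad}_b|\le(k+1)(|M|+1)<N$.

*Step 3: the classes and their chains.*

All indices in $\mathrm{Bad}_b$ are smaller than $b$. Colouring greedily in increasing order, we obtain $\chi:[r]\to[N]$ with $\chi(b)\ne\chi(l)$ whenever $l\in\mathrm{Bad}_b$.

Put $L=\lceil2k\log N\rceil$. By Step 1, for each $Z\in\mathcal C$ the product

$$\prod_{l\text{ bad for }Z}|\chi(b(Z))-\chi(l)|$$

is a positive integer smaller than $N^{2k}\le2^L$. The first $L$ primes have product at least $2^L$, so one of them, say $\tau$, does not divide it. Assign $Z$ to the class $(\tau,\sigma)$, where $\sigma=\chi(b(Z))\bmod\tau$. We have $L=O(k^2\log(k+1))$, and the $L$-th prime is $O(L\log L)$. So there are $(k+1)^{O(1)}$ classes.

Fix a class $(\tau,\sigma)$. Call a block $I_l$ with $l\ge1$ *active* if $\chi(l)\equiv\sigma\pmod\tau$. For $Z$ in the class, let $A'(Z)$ consist of the vertices of $P[s,u(Z)]$ that lie in active blocks. These sets are initial segments of one sequence of vertices, so they are nested.

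The block $I_{b(Z)}$ is active, so $u(Z)\in A'(Z)$. By (3), its vertices up to $u(Z)$ lie in $R(Z)$. By the choice of $\tau$, no earlier active block is bad for $Z$. Hence $A'(Z)\subseteq R(Z)$, and $A'$ is a source chain.

The construction needs only graph searches, a greedy colouring and arithmetic on integers of polynomial length. □

### 3.2 The partition

We now alternate between constructing chains and using them to increase the connectivity.

**Theorem 8** *Let $\mathcal Z$ be an explicitly given family of minimal cuts of size $k\ge1$ in $D$. In time polynomial in $|\mathcal Z|$ and the size of $D$, one can partition $\mathcal Z$ into $(k+1)^{O(k)}$ classes and find, for each class $\mathcal C$, a digraph $D_{\mathcal C}$ such that*

*(i) $D_{\mathcal C}$ arises from $D$ by adding arcs that are safe for every $Z\in\mathcal C$, and*

*(ii) $\lambda(D_{\mathcal C})=k$.*

*Proof* We may assume $\mathcal Z\neq\emptyset$. A *state* consists of

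- a nonempty subfamily $\mathcal C\subseteq\mathcal Z$,
- a digraph $D'$ obtained from $D$ by adding arcs that are safe for every $Z\in\mathcal C$, and
- source chains $A_0,\dots,A_p$ and sink chains $B_0,\dots,B_q$ on $\mathcal C$, where $A_0(Z)=\{s\}$ and $B_0(Z)=\{t\}$.

Write $\hat A(Z)=\bigcup_iA_i(Z)$ and $\hat B(Z)=\bigcup_jB_j(Z)$. We require that every $Z\in\mathcal C$ has at least $p$ arcs with tail in $\hat A(Z)$, and at least $q$ arcs with head in $\hat B(Z)$.

The *rank* of the state is $p+q+\lambda(D')$. Each of the three terms is at most $k$. We start with $\mathcal C=\mathcal Z$, $D'=D$ and $p=q=0$, and we call a state *final* if $\lambda(D')=k$.

We show that a state that is not final can be replaced by $(k+1)^{O(1)}$ states of larger rank, whose families partition $\mathcal C$. Let $\lambda=\lambda(D')<k$. Define $P_1,\dots,P_\lambda$, $D^*$ and $\mathrm{cl}$ with respect to $D'$. Assign each $Z\in\mathcal C$ to the first of the following cases that applies.

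*Case 1: $R(Z)\not\subseteq\mathrm{cl}(\hat A(Z))$.*

Put $X=\mathrm{cl}(\hat A(Z))$, and note that $s\in X$. A path in $D'-Z$ from $s$ to $R(Z)\setminus X$ contains an arc $(y,y')$ with $y\in X$, $y'\notin X$ and $y,y'\in R(Z)$. No arc of $D^*$ leaves $X$, so this arc lies on some $P_h$. Since $X$ meets $P_h$ in an initial segment, $y$ is the last vertex of $P_h$ in $X$.

Choose $i$ with $y\in\mathrm{cl}(A_i(Z))$. Then $y$ is also the last vertex of $P_h$ in $\mathrm{cl}(A_i(Z))$. Group the cuts of this case by the pair $(i,h)$, which takes at most $(k+1)k$ values. Apply Lemma 7 to each group, in the digraph $D'$, with $A=A_i$ and $P=P_h$.

The arc $(y,y')$ is not in $Z$, so $u(Z)$ comes strictly after $y$ on $P_h$. In particular $u(Z)\notin\hat A(Z)$. Thus the new chain $A'$ contains the tail of an arc of $Z$ that was not counted before. Each resulting class, with $A_{p+1}=A'$, is a state of larger rank.

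*Case 2: some vertex of $T(Z)$ cannot reach $\hat B(Z)$ in $D^*$.*

Reversing all arcs and exchanging $s$ and $t$ swaps the two shores and the two kinds of chains. It also reverses $D^*$, so it turns this case into Case 1. We obtain $(k+1)^{O(1)}$ states in which $q$ has increased by one.

*Case 3: neither of the above.*

We first show that $D^*$ contains a path from $R(Z)$ to $T(Z)$. If some arc of $Z$ lies on none of the $P_h$, then it is such a path. Otherwise, since $\lambda<k$, some $P_h$ contains two arcs of $Z$. The reversed arcs of $P_h$ lead from the tail of the later one to the head of the earlier one. By (1), these vertices lie in $R(Z)$ and $T(Z)$, respectively.

As Cases 1 and 2 do not apply, there are indices $i$ and $j$ such that $D^*$ contains a path from $A_i(Z)$ to $B_j(Z)$. Group the cuts by the pair $(i,j)$, which takes at most $(k+1)^2$ values. For a group $\mathcal C'$, let $D''$ arise from $D'$ by adding every shortcut for $(\mathcal C',A_i,B_j)$ as a new arc. These arcs are safe for all cuts in $\mathcal C'$.

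We claim that $\lambda(D'')>\lambda$. Otherwise, by Menger's theorem, at most $\lambda$ arcs of $D''$ leave some $s$–$t$ set $Y$. At least $\lambda$ arcs of $D'$ leave $Y$. So no shortcut leaves $Y$, and by (2) no arc of $D^*$ does. Lemma 5 gives $Z\in\mathcal C'$ with $A_i(Z)\subseteq Y$ and $B_j(Z)\cap Y=\emptyset$. This contradicts the existence of a path from $A_i(Z)$ to $B_j(Z)$ in $D^*$. Hence $\mathcal C'$ and $D''$, with the old chains, form a state of larger rank.

We repeat the replacement until all states are final. The recursion has depth at most $3k$, so it ends with $(k+1)^{O(k)}$ states, and these satisfy (i) and (ii).

The families at any one depth are disjoint and nonempty. Hence at most $(3k+1)|\mathcal Z|$ states occur in total, and each has at most $k|V|^2$ added arcs. Since $k$ is at most the number of arcs of $D$, the running time is polynomial. □

## 4 Bulk-Robust shortest path in directed graphs

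We return to an instance $(G,s,t,w,\Omega)$ of width $k$, and fix an optimal solution $x$ of (LP). Following [4], let

$$\Omega_j=\{Z\subseteq E:|Z|\le j\text{ and }Z\subseteq F\text{ for some }F\in\Omega\}.$$

We construct sets $S_0\subseteq S_1\subseteq\dots\subseteq S_k$ such that $S_j\setminus Z$ contains an $s$–$t$ path for every $Z\in\Omega_j$. Since $\Omega\subseteq\Omega_k$, the set $S_k$ is then feasible.

Suppose that $S_{j-1}$ has been constructed. Call $Z\in\Omega_j$ *critical* if $S_{j-1}\setminus Z$ contains no $s$–$t$ path. In that case $Z\cap S_{j-1}$ is a cut of $(V,S_{j-1})$. On the other hand, every subset of $Z$ with fewer than $j$ arcs belongs to $\Omega_{j-1}$, so it is not a cut. Hence every critical set is a minimal cut of size $j$ in $(V,S_{j-1})$, and Theorem 8 applies with $j$ in place of $k$.

The next lemma repairs all cuts of one class at once. The auxiliary arcs only guide the computation and are never bought.

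**Lemma 9** *Let $S\subseteq E$. Let $\mathcal C$ be a nonempty family of minimal cuts of size $j\ge1$ in $D=(V,S)$, each contained in an interdiction set. Let $D'$ arise from $D$ by adding arcs that are safe for every $Z\in\mathcal C$, and suppose that $\lambda(D')=j$.*

*Then one can find in polynomial time a set $J\subseteq E$ with $w(J)\le j^4w(x)$, such that $(S\cup J)\setminus Z$ contains an $s$–$t$ path for every $Z\in\mathcal C$.*

*Proof* Let $P_1,\dots,P_j$ be arc-disjoint $s$–$t$ paths in $D'$. Every $Z\in\mathcal C$ is a cut of size $j$ in $D'$, so it consists of exactly one arc from each path. Let $A_a(Z)$ be the set of vertices of $P_a$ up to and including the tail of that arc. Let $B_a(Z)$ be the set of the remaining vertices of $P_a$.

The shores of $Z$ are the same in $D$ and $D'$. Hence

$$s\in A_a(Z)\subseteq R(Z)\qquad\text{and}\qquad t\in B_a(Z)\subseteq T(Z).$$

Thus each $A_a$ is a source chain and each $B_a$ is a sink chain. Let $E'$ be the set of arcs of $E$ that lie on none of the paths $P_a$. Then $E'$ is disjoint from *every* cut in $\mathcal C$.

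We first assign a mode to each $Z\in\mathcal C$. Since $Z$ is contained in an interdiction set, there is a unit $s$–$t$ flow in $G-Z$ that respects the capacities $x$. Decompose it into paths, discarding cycles. On each such path, let $v$ be the first vertex in $\bigcup_bB_b(Z)$, and let $u$ be the last vertex before $v$ in $\bigcup_aA_a(Z)$.

No inner vertex of the $u$–$v$ subpath lies on any $P_a$. If the subpath contained an arc of some $P_a$, it would therefore consist of this arc alone. The arc would leave $R(Z)$ in $D'$ and so belong to $Z$, which the flow avoids. Hence the subpath lies in $E'$.

These subpaths carry one unit of flow in total. So for some pair $(a,b)\in[j]^2$, those from $A_a(Z)$ to $B_b(Z)$ carry at least $1/j^2$. Choose one such pair as the *mode* of $Z$, and let $\mathcal C_{ab}$ be the family of cuts with mode $(a,b)$. For $Z\in\mathcal C_{ab}$ we then have

$$x(\delta_G^+(Y)\cap E')\ge\frac1{j^2}\qquad\text{whenever }A_a(Z)\subseteq Y\subseteq V\setminus B_b(Z). \tag{4}$$

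Next we repair all cuts of one mode. For nonempty $\mathcal C_{ab}$, let $H_{ab}$ be the digraph on $V$ with the arcs of $E'$ at their original costs, and with all shortcuts for $(\mathcal C_{ab},A_a,B_b)$ at cost zero. Give capacity $j^2x_e$ to each $e\in E'$ and capacity one to each shortcut.

Every $s$–$t$ set $Y$ has outgoing capacity at least one. This is clear if a shortcut leaves $Y$, and otherwise it follows from Lemma 5 and (4). So $H_{ab}$ has a unit $s$–$t$ flow of cost at most $j^2w(x)$. A shortest $s$–$t$ path $Q_{ab}$ in $H_{ab}$ therefore costs at most $j^2w(x)$.

Let $J$ be the set of arcs of $E'$ that lie on some $Q_{ab}$. There are at most $j^2$ modes, so $w(J)\le j^4w(x)$.

It remains to check that each $Z\in\mathcal C_{ab}$ is repaired. Let $v$ be the first vertex of $Q_{ab}$ in $B_b(Z)$, and let $u$ be the last vertex before $v$ in $A_a(Z)$. Every arc of $Q_{ab}[u,v]$ has its tail outside $B_b(Z)$ and its head outside $A_a(Z)$, so it is not a shortcut. Thus $Q_{ab}[u,v]$ lies in $J\subseteq E'$ and avoids $Z$.

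Since $u\in R(Z)$ and $v\in T(Z)$, the set $S\setminus Z$ contains an $s$–$u$ path and a $v$–$t$ path. Together with $Q_{ab}[u,v]$, they connect $s$ to $t$ in $(S\cup J)\setminus Z$. □

The complete procedure is Algorithm 1. Its second line deals with the instances in which the families $\Omega_j$ could be too large to list.

**Algorithm 1** *Input: a feasible instance $(G,s,t,w,\Omega)$ of width $k$. Output: a feasible set of arcs.*

1. Compute an optimal solution $x$ of (LP).
2. If $m\le2^k$, return the union of one shortest $s$–$t$ path in $G-F$ for each $F\in\Omega$.
3. Let $S_0$ be a shortest $s$–$t$ path in $G$.
4. For $j=1,\dots,k$:
   - List the critical sets in $\Omega_j$, and partition them by Theorem 8 with $D=(V,S_{j-1})$.
   - For each class $\mathcal C$, compute a set $J_{\mathcal C}$ by Lemma 9 with $D'=D_{\mathcal C}$.
   - Set $S_j=S_{j-1}\cup\bigcup_{\mathcal C}J_{\mathcal C}$.
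5. Return $S_k$.

**Theorem 10** *There is a deterministic polynomial-time algorithm that, given a feasible instance of directed Bulk-Robust Shortest Path of width $k$, returns a feasible solution of cost at most $(k+1)^{O(k)}$ times the optimal value of (LP). In particular, the problem admits a constant-factor approximation for every fixed width.*

*Proof* If Algorithm 1 stops in line 2, its output is feasible. Each of the $m$ paths costs at most $w(x)$, so the total cost is at most $2^kw(x)$.

Otherwise $|\Omega_j|\le2^km<m^2$ for all $j$. All critical sets can then be listed in polynomial time, and there are at most as many classes as critical sets. By Theorem 8 and Lemma 9, the algorithm runs in polynomial time.

By Lemma 9 and induction on $j$, the set $S_j\setminus Z$ contains an $s$–$t$ path for every $Z\in\Omega_j$. So $S_k$ is feasible. Finally, $w(S_0)\le w(x)$, and hence

$$w(S_k)\le\Big(1+\sum_{j=1}^kj^4(j+1)^{O(j)}\Big)w(x)=(k+1)^{O(k)}\,w(x).\qquad □$$

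**Corollary 11** *A deterministic polynomial-time $(k+1)^{O(k)}$-approximation also exists when the graph has both arcs and undirected edges, and vertices other than $s$ and $t$ may have nonnegative costs and belong to interdiction sets. Here $k$ is the largest total number of arcs, edges and vertices in an interdiction set.*

*Proof* Replace each undirected edge $e=uv$ by an arc $(e',e'')$ of cost $w(e)$ between two new vertices, together with the zero-cost arcs $(u,e')$, $(v,e')$, $(e'',u)$ and $(e'',v)$. Then replace each original vertex $v\notin\{s,t\}$ by an arc $(v',v'')$ with the cost of $v$. The vertex $v'$ receives the incoming arcs of $v$, and $v''$ receives the outgoing ones.

In the interdiction sets, replace $e$ by $(e',e'')$ and $v$ by $(v',v'')$. This preserves $k$. After adding the auxiliary zero-cost arcs, feasible solutions translate in both directions without any increase in cost. Now apply Theorem 10. □

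## 5 Conclusion and future work

We have shown that directed Bulk-Robust Shortest Path has a constant-factor approximation for every fixed width. Unless P = NP, the best ratio achievable in polynomial time lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$ for large $k$. Several questions remain.

- The two bounds differ by a factor $\log k$ in the exponent. Is there a $2^{O(k)}$-approximation? A bound of $2^{O(k)}$ on the number of classes in Theorem 8 would suffice.
- Our constants are large even for small widths. What are the best ratios in digraphs for $k=2$ and $k=3$?
- The combined model proposed in [4] lets $B$ arbitrary arcs fail in addition to a listed set. For fixed $B$ these scenarios can be enumerated, and Theorem 10 gives the ratio $(k+B+1)^{O(k+B)}$. Can the ratio and the running time both be made polynomial in $B$?

## References

1. Adjiashvili, D.: Fault-tolerant shortest paths – beyond the uniform failure model. arXiv:1301.6299 (2013)
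2. Adjiashvili, D.: Non-uniform robust network design in planar graphs. arXiv:1504.05009 (2015)
3. Adjiashvili, D., Hommelsheim, F., Mühlenthaler, M., Schaudt, O.: Fault-tolerant edge-disjoint paths – beyond uniform faults. arXiv:2009.05382 (2020)
4. Adjiashvili, D., Stiller, S., Zenklusen, R.: Bulk-Robust combinatorial optimization. Math. Program. Ser. A **149**, 361–390 (2015)
5. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
6. Chekuri, C., Jain, R.: Approximation algorithms for network design in non-uniform fault models. arXiv:2403.15547 (2024)
7. Dinitz, M., Koranteng, A., Kortsarz, G., Nutov, Z.: Improved approximations for relative survivable network design. arXiv:2304.06656 (2023)
8. Dodis, Y., Khanna, S.: Design networks with bounded pairwise distance. In: Proceedings of STOC, pp. 750–759 (1999)
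9. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**, 634–652 (1998)
10. Kim, E.J., Kratsch, S., Pilipczuk, M., Wahlström, M.: Flow-augmentation I: Directed graphs. arXiv:2111.03450 (2021)
11. Laekhanukit, B.: Parameters of two-prover-one-round game and the hardness of connectivity problems. In: Proceedings of SODA (2014). arXiv:1212.0752
12. Liao, C., Chen, Q., Laekhanukit, B., Zhang, Y.: Almost tight approximation hardness for single-source directed k-edge-connectivity. arXiv:2202.13088 (2022)
13. Linial, N.: Locality in distributed graph algorithms. SIAM J. Comput. **21**, 193–201 (1992)
14. Marx, D.: Parameterized graph separation problems. Theor. Comput. Sci. **351**, 394–406 (2006)
15. Pilipczuk, M., Wahlström, M.: Directed multicut is W[1]-hard, even for four terminal pairs. ACM Trans. Comput. Theory **10**(3) (2018)
16. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**, 763–803 (1998)
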